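# Maximal Meaningful Segments Repel Each Other in Non-Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desolneux, Moisan and Morel showed, assuming a conjecture on binomial tails, that maximal segments on a line are disjoint. We study this question when the points are independent but each has its own probability of being aligned. For arbitrary probabilities, we prove that maximal segments whose exact tail is at most $10^{-6}$ are disjoint. When the probabilities stay in a fixed interval $[p,\bar p]\subset(0,1)$, these segments also repel each other: if both tails are at most $\alpha\le10^{-6}$, at least $\kappa\ln(1/\alpha)-2/\bar p$ misaligned points lie between them. The constant $\kappa=\kappa(p,\bar p)$ is explicit and optimal. Counterexamples show that a bound on the tail is necessary, and that log-concavity alone does not give disjointness in non-uniform noise.

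**Keywords:** alignment, Helmholtz principle, maximal segment, Poisson binomial law

## 1. Introduction

According to the Helmholtz principle, a structure is detected in an image when it is unlikely to occur in noise. Desolneux, Moisan and Morel (2000) applied this principle to alignments. They count the points of a segment whose direction agrees with that of the segment, and measure this count by a binomial tail. A single alignment produces many detections, so they keep only the *maximal* segments, which cannot be improved by shortening or lengthening.

Their Theorem 1 says that maximal segments on a line are disjoint, provided that an inequality between binomial tails (their Conjecture 1) holds. They checked the inequality numerically for precision $1/16$ and total length at most 256. They also observed that it holds for the Gaussian and large deviation approximations of the tail. The large deviation theory is developed in Desolneux et al. (2003).

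We go further in two directions.

* **The noise need not be uniform.** Non-uniform backgrounds are used in detection (see Desolneux, 2016; Desolneux and Doré, 2016), and they arise as soon as the angular precision varies from point to point. We allow an arbitrary probability at each point. We prove, for exact tails and without any conjecture, that maximal segments with tail at most $10^{-6}$ are disjoint (Theorem 1). This covers all maximal 1-meaningful segments in images of size at least $32\times32$.
* **The segments are far apart.** If the probabilities are bounded away from 0 and 1, two maximal 1-meaningful segments on a line of an $N\times N$ image are separated by at least a constant times $\ln N$ misaligned points, for large $N$. We determine the best constant (Theorem 2). This strengthens disjointness in uniform noise too.

In uniform noise, a segment is described by its length and its count, and disjointness can be approached through the level lines of a function of two variables. In non-uniform noise there is no such function. Approximating the tails is not enough either, since those we must compare can be arbitrarily close. Nor does log-concavity suffice: one three-valued log-concave score among the Bernoulli variables can destroy disjointness at arbitrarily small tails. Our proof adds the Bernoulli variables one at a time, in increasing order of probability. It uses two finer properties of their sums, due to Darroch (1964) and to Hillion and Johnson (2016).

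Section 2 defines the model, and Section 3 collects properties of Bernoulli sums. Section 4 proves the main inequality and disjointness. Section 5 gives the distance between maximal segments, and Section 6 the counterexamples. A numerical estimate is left to the Appendix.

## 2. Meaningful Segments in Non-Uniform Noise

### 2.1. Probabilistic Model

A line is a finite sequence of points, and a segment is a nonempty interval of it. We observe $x_i=1$ if point $i$ is aligned and $x_i=0$ otherwise. In the noise model, the observations are independent Bernoulli variables $\xi_i$ with parameters $p_i\in(0,1)$.

We call *Bernoulli sum* an integer constant plus a finite, possibly empty, sum of independent Bernoulli variables. For an integer-valued variable $S$ and a set of points $A$, put
$$T(S)=P[S\ge0],\qquad S_A=\sum_{i\in A}(\xi_i-x_i),\qquad T(A)=T(S_A).$$
The *tail* $T(A)$ is the probability that noise produces at least as many aligned points in $A$ as were observed.

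### 2.2. Number of False Alarms and Maximality

The following definitions are those of Desolneux et al. (2000), with $T(A)$ in place of the binomial tail.

**Definition 1** (meaningful segment). In an $N\times N$ image, the number of false alarms of a segment $A$ is $NF(A)=N^4\,T(A)$. The segment is $\varepsilon$-meaningful if $NF(A)\le\varepsilon$.

**Definition 2** (maximal segment). A segment $A$ is maximal if $T(B)\ge T(A)$ for every segment $B\subset A$, and $T(B)>T(A)$ for every segment $B\supsetneq A$.

## 3. Properties of Bernoulli Sums

### 3.1. Known Facts

Let $S$ be a Bernoulli sum and $m_j=P[S=j]$. The support of $m$ is an interval. By Newton's inequalities, $D_j=m_j^2-m_{j-1}m_{j+1}$ is positive on it. Thus $m$ is log-concave, and so is its sequence of tails. The variable $-S$ is a Bernoulli sum. So is the variable *tilted by* $r>0$, whose law is proportional to $r^jm_j$. We use two further results.

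* (Darroch, 1964, Theorem 4.) Every mode of $S$ is at distance less than 1 from $ES$.
* (Hillion and Johnson, 2016, Theorem A.2 and Corollary A.3.) For all $j$,
$$D_{j-1}m_{j+1}\le D_jm_{j-1},\qquad D_{j+1}m_{j-1}\le D_jm_{j+1}.\tag{1}$$

The first lemma only puts (1) in the form that we need.

**Lemma 1.** *The sequences $m_{j-1}/m_j$ and $m_{j+1}/m_j$ are convex on the support of $m$. If $m_0>0$, put $r=m_1/m_0$ and $v=m_0^2/D_0\ge1$. Then*
$$m_{j+1}\le\frac{rv}{v+j}\,m_j\qquad\text{for every integer }j>-v.\tag{2}$$

*Proof.* The increment of $m_{j-1}/m_j$ from $j$ to $j+1$ is $D_j/(m_jm_{j+1})$. It is nondecreasing by the first inequality in (1). The other ratio is symmetric.

On the support, put $v_j=m_j^2/D_j$ and $\rho_j=m_{j+1}/m_j$. By (1),
$$v_j-1=m_{j-1}m_{j+1}/D_j\le v_{j\pm1},$$
so $|v_j-v|\le|j|$. Moreover $\rho_j=(1-1/v_j)\rho_{j-1}$. For $j\ge0$, (2) follows by induction from $v_j\le v+j$. For $-v<j<0$ we use downward induction. The bound $v_{j+1}\ge v+j+1>1$ gives both $m_j>0$ and $\rho_j\le\rho_{j+1}(v+j+1)/(v+j)$. ∎

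### 3.2. Adding a Block with One Aligned Point

**Lemma 2.** *Let $Y,Z,V$ be independent Bernoulli sums, where $V$ has no constant term and has parameters in $[0,1)$. Let $\alpha>0$. If*
$$T(Y)\ge2\alpha,\qquad T(Y+Z)\le\alpha,\qquad T(Y+V-1)\le\alpha,$$
*then $T(Y+Z+V-1)\le\alpha$.*

*Proof.* Put $g(j)=T(Y+j)$ and $g'(j)=T(Y+Z+j)$. We first show that $g'(j)\le g(j)$ for $j\ge0$, by the usual single crossing argument (see Karlin, 1968).

The function $h(i)=\mathbf 1_{i\ge0}-T(Z+i)$ is nonpositive for $i<0$ and nonnegative for $i\ge0$. Write
$$g(j)-g'(j)=\sum_ih(i)P[Y=i-j]=e_+(j)-e_-(j),$$
where $e_+$ collects the terms $i\ge0$ and $-e_-$ the others. Log-concavity of the law of $Y$ gives $e_+(j)e_-(0)\ge e_+(0)e_-(j)$ for $j\ge0$. Since $e_+(0)>e_-(0)\ge0$, we get $e_+(j)\ge e_-(j)$.

Let $f_i=P[V=i]$, and let $\mu$ be the sum of the odds $a/(1-a)$ over the parameters $a$ of $V$. Then $f_1=\mu f_0$. If $g'(-1)\le\mu\alpha$, we have
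$$f_0g'(-1)+f_1g'(0)\le2\alpha f_1\le f_1g(0).$$
Hence $Eg'(V-1)\le Eg(V-1)\le\alpha$.

Otherwise $\rho=g'(0)/g'(-1)$ satisfies $\rho\ge1$ and $\mu\rho<1$. Therefore
$$E\rho^V\le e^{\mu(\rho-1)}\le e^{1-1/\rho}\le\rho.$$
By log-concavity, $g'(j)\le g'(0)\rho^j$ for all $j$. Thus $Eg'(V-1)\le g'(0)\le\alpha$. ∎

## 4. An Inequality about Maximality

### 4.1. Statement and Consequences

**Proposition 1** (tail inequality). *Let $0<\alpha\le10^{-6}$, and let $X,Y,Z$ be independent Bernoulli sums. If*
$$T(Y)\ge\alpha,\qquad T(X+Y)\le\alpha,\qquad T(Y+Z)\le\alpha,$$
*then $T(X+Y+Z)\le\alpha$.*

Taking $X=S_{A\setminus B}$, $Y=S_{A\cap B}$ and $Z=S_{B\setminus A}$ gives the following.

**Corollary 1** (union and intersection). *Let $A,B$ be sets of points with $\alpha=\max(T(A),T(B))\le10^{-6}$. Then $T(A\cap B)<\alpha$ or $T(A\cup B)\le\alpha$.*

**Theorem 1** (disjointness in non-uniform noise). *For any probabilities $p_i\in(0,1)$, two distinct maximal segments of a line whose tails are at most $10^{-6}$ are disjoint. This applies to all maximal $\varepsilon$-meaningful segments when $\varepsilon\le1$ and $N\ge32$.*

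*Proof.* By Definition 2, distinct maximal segments $A,B$ cannot be nested. If they meet, then $A\cap B$ and $A\cup B$ are segments, and the latter strictly contains both. With $\alpha=\max(T(A),T(B))$, maximality gives $T(A\cap B)\ge\alpha$ and $T(A\cup B)>\alpha$. This contradicts Corollary 1. Finally, $32^4>10^6$. ∎

The rest of this section proves Proposition 1.

### 4.2. The Induction

For a Bernoulli sum $S$, let $\tau_S$ be the piecewise linear interpolation of $k\mapsto P[S\ge k]$. It is strictly decreasing where its values lie in $(0,1)$. Let $q(S)$ be the unique real number with $\tau_S(q(S))=\alpha$.

Write $X=\eta_1+\dots+\eta_n-K$, where $K$ is an integer and the independent Bernoulli variables $\eta_i$ have parameters
$$0<a_1\le\dots\le a_n<1.$$
Put $Y_i=Y+\eta_1+\dots+\eta_i$. We shall prove that
$$q(Y_i+Z)\le q(Y_i)\qquad(0\le i\le n).\tag{3}$$
This suffices: $T(X+Y)\le\alpha$ means $q(Y_n)\le K$, and the desired conclusion means $q(Y_n+Z)\le K$.

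For $i=0$, the hypotheses give $q(Y+Z)\le0\le q(Y)$. Let $i\ge1$ and assume (3) for $i-1$. We have $T(Y_i)>\alpha$, because either $T(Y)>\alpha$, or $T(Y)=\alpha$ and $P[Y=-1]>0$. Hence
$$q(Y_i)=k+1-b,\qquad\text{with }k\ge0\text{ an integer and }0\le b<1.$$
Let $\zeta$ be a further independent Bernoulli variable with parameter $b$. Set
$$G=\eta_1+\dots+\eta_{i-1},\qquad U=Y+G-k,\qquad W=\eta_i+\zeta.$$
We know that $q(U+Z)\le q(U)$ and $T(U+W-1)=\alpha$. We must show that
$$T(U+Z+W-1)\le\alpha.\tag{4}$$

From now on, we write
$$m_j=P[U=-j],\qquad m'_j=P[U+Z=-j],\qquad w_j=P[W=j],$$
$$n_j=P[U+W-1=-j]=w_0m_{j-1}+w_1m_j+w_2m_{j+1}.$$
Note that $w_0>0$ and
$$\sum_{j<0}m_j\le\alpha=\sum_{j\le0}n_j.\tag{5}$$

**First case: $m'_1m_0\le m'_0m_1$.** We have
$$\alpha=T(U)-w_0m_0+w_2m_1,$$
$$T(U+Z+W-1)=T(U+Z)-w_0m'_0+w_2m'_1.$$

Suppose that $w_0m_0\ge w_2m_1$. Then $m_0>0$. Otherwise we would have $T(U)=\alpha\in(0,1)$ and $P[U=0]=0$, whereas the support of $U$ is an interval. The number $t=w_0-w_2m_1/m_0\in[0,1]$ satisfies $\tau_U(t)=T(U)-tm_0=\alpha$. By the assumption of this case and the induction hypothesis,
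$$T(U+Z+W-1)\le T(U+Z)-tm'_0=\tau_{U+Z}(t)\le\alpha.$$

If $w_0m_0<w_2m_1$, take $t=w_2-w_0m_0/m_1\in[0,1]$. Then $\tau_U(-t)=\alpha$, and in the same way
$$T(U+Z+W-1)\le T(U+Z)+tm'_1=\tau_{U+Z}(-t)\le\alpha.$$

**Notation for the other cases.** We may now assume that
$$m'_1m_0>m'_0m_1.\tag{6}$$
In particular $m_0>0$. Define $r$ and $v$ by Lemma 1 applied to $-U$, and put
$$Q=w_0+w_1r+w_2r^2,\qquad\omega=w_0/Q\in(0,1],\qquad u=v-\omega.$$
The definitions give
$$rm_{-1}=(1-1/v)\,m_0,\qquad rn_0=m_0Qu/v.\tag{7}$$
We distinguish two cases according to the size of $u$.

### 4.3. Second Case: $u<1/2$

We shall show that $P[Y=k]\ge2\alpha$ and apply Lemma 2. This is where the order of the $a_h$ is used.

Put $x=ra_i/(1-a_i)$. Since $v\ge1$, we have $1/2<\omega\le1/(1+x)$. Thus $x<1$ and $v<\frac12+\frac1{1+x}\le\frac32$. It follows that
$$1-\frac1v<\frac{1-x}{3+x}\le\frac{1-x}3.\tag{8}$$

Let $\gamma=E[G\mid U=0]$, $o_h=a_h/(1-a_h)$ and $\nu=\sum_{h<i}o_h$. For $h<i$ and every $j$,
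$$P[\eta_h=1,\ U=j]=o_h\,P[\eta_h=0,\ U=j-1].\tag{9}$$
For $j=0$, the right side is at most $o_hrm_0\le xm_0$. Hence
$$\gamma\le\nu r,\qquad P[\eta_h=0,\ U=0]\ge(1-x)m_0.$$
Summing (9) over $h$ for $j=1$, we obtain
$$E[G\,\mathbf 1_{U=1}]\ge\nu(1-x)m_0.$$

As $G$ is log-concave, the conditional law of $Y$ given $Y+G$ increases with the value of the sum, in the likelihood ratio order (see Efron, 1965). Hence $E[G\,\mathbf 1_{U=1}]\le(1+\gamma)m_{-1}$. Combining these bounds with (7) gives
$$(1-x)\gamma\le(1-x)\nu r\le(1+\gamma)(1-1/v).$$
By (8), $\gamma<(1+\gamma)/3$, that is, $\gamma<1/2$. Therefore
$$P[Y=k]\ge P[G=0,\ U=0]\ge m_0/2.$$

We next check that $m_0\ge4\alpha$.

* If $r\le5$, then $rv\le15/2$. By (2) and (5), $1-\alpha\le\sum_{j\ge0}m_j\le m_0e^{15/2}$. So $m_0>5\cdot10^{-4}>4\alpha$.
* If $r>5$, then $Q=w_0/\omega\le2$ and (7) give $n_0\le m_0/r$. Log-concavity gives $m_{j-1}\le m_j/r$ for $j\le1$, hence $n_{j-1}\le n_j/r$ for $j\le0$. By (5), $\alpha\le m_0/(r-1)\le m_0/4$.

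Thus $T(Y-k)\ge2\alpha$. Also $T(Y-k+Z)\le\alpha$, since $k\ge0$. Lemma 2, applied to $Y-k$, $Z$ and $V=G+W$, gives (4).

### 4.4. Third Case: $u\ge1/2$

Here $r>0$, since $r=0$ would give $v=\omega=1$. Put
$$\sigma=\sum_{j\ge1}r^{-j}m_j/m_0.$$
The following estimate is proved in the Appendix.

**Lemma 3.** *If $u\ge1/2$ and $\alpha\le10^{-6}$, then $(r-1)u\ge\sigma+1$. In particular $r>1$.*

**The tilted law of $Z$.** Let $\hat U$ and $\hat Z$ be independent, with the laws of $U$ and $Z$ tilted by $r$. Their sum has the law of $U+Z$ tilted by $r$. The modes of $\hat U$ are $-1$ and $0$. By (6), the modes of $\hat U+\hat Z$ are at most $-1$. Darroch's theorem gives $E\hat U>-1$ and $E(\hat U+\hat Z)<0$, so $E\hat Z<1$. By the same theorem, the modes of $\hat Z$ are at most 1. Consequently
$$z_j=r^jP[Z=j]\quad\text{is nonincreasing for }j\ge1.\tag{10}$$

**An auxiliary sequence.** Put $c=rvn_0/m_0>0$ and
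$$H_j=m_j-m_{j+1}/r,\qquad C_j=T(U+W-1+j)-\alpha-cH_j.$$
By (6), $EH_Z=m'_0-m'_1/r<0$. To prove (4), it is therefore enough to show that $EC_Z\le0$.

We have $C_0=0$, and $C_j\to1-\alpha$ as $j\to+\infty$. The increments are
$$\Delta_j=C_j-C_{j-1}=(w_0+c)m_{j-1}+\Big(w_1-c-\frac cr\Big)m_j+\Big(w_2+\frac cr\Big)m_{j+1}.$$
Outside the support of $m$, $\Delta_j\ge0$. On the support, which contains 0 and 1, the sequence $\Delta_j/m_j$ is convex by Lemma 1. Finally $\Delta_0=0$, because $H_0-H_{-1}=m_0/(rv)$ by (7). So if $\Delta_j>0$ for some $j\ge1$, all later increments are nonnegative.

Next, $\sum_{j\ge1}r^{-j}H_j=m_0$ by telescoping. Moreover
$$\sum_{j\ge1}r^{-j}n_j=m_0\Big[\frac{w_0}r(\sigma+1)+w_1\sigma+w_2r(\sigma-1)\Big]\le\frac{m_0Q}r(\sigma+1).$$
Since $T(U+W-1+j)-\alpha=n_1+\dots+n_j$ for $j\ge1$, (7) and Lemma 3 give
$$\sum_{j\ge1}r^{-j}C_j=\frac r{r-1}\sum_{j\ge1}r^{-j}n_j-rvn_0\le m_0Q\Big(\frac{\sigma+1}{r-1}-u\Big)\le0.\tag{11}$$

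If $\Delta_1$ were positive, every $C_j$ with $j\ge1$ would be positive, contradicting (11). So $\Delta_1\le0$. Convexity then gives $\Delta_j\ge0$ for $j\le0$, hence $C_j\le0$ for $j\le0$.

It follows that there is $J\ge1$ such that $C_j\le0$ for $j<J$ and $C_j>0$ for $j\ge J$. By (10) and (11),
$$EC_Z\le\sum_{j\ge1}z_jr^{-j}C_j\le z_J\sum_{j\ge1}r^{-j}C_j\le0.$$
This proves (4), and completes the proof of Proposition 1. ∎

## 5. Distance between Maximal Segments

Fix $0<p\le\bar p<1$. For $\theta\ge0$, put
$$\varphi(\theta)=\frac{\ln\big(p+(1-p)e^{-\theta}\big)}{\ln p},\qquad\psi(\theta)=\ln\big(1-\bar p+\bar pe^\theta\big),$$
and define
$$\kappa=\kappa(p,\bar p)=\sup_{\theta>0}\frac{2\varphi(\theta)-1}{\psi(\theta)}.$$
As $\varphi$ increases from 0 to 1, we have $0<\kappa<\infty$.

**Theorem 2** (maximal segments repel each other). *Assume that $p\le p_i\le\bar p$ for all $i$. Let $A,B$ be distinct maximal segments of a line, with tails at most $\alpha\le10^{-6}$. Then the number $d$ of misaligned points between them satisfies*
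$$d\ge\kappa\ln\frac1\alpha-\frac2{\bar p}.\tag{12}$$
*The constant $\kappa$ is optimal: for every $\kappa'>\kappa$, there are such configurations with $\alpha$ arbitrarily small and $d\le\kappa'\ln(1/\alpha)$.*

*Proof of (12).* We may take $\alpha=\max(T(A),T(B))$. Put $L=\ln(1/\alpha)$ and $\ell=\ln(1/p)$. By Theorem 1, $A$ and $B$ are disjoint. Let $M$ be the possibly empty set of points between them.

We use Proposition 1 to replace $A$ and $B$, however long, by short sets treated as fully aligned. Since $\prod_{i\in A}p_i\le T(A)\le\alpha$, adding points one at a time yields a subset $A'\subset A$ with
$$\alpha<\prod_{i\in A'}p_i\le\alpha/p.$$
Put $Y_A=\sum_{i\in A'}(\xi_i-1)$, so that $T(Y_A)>\alpha$. Define $Y_B$ in the same way. We claim that
$$T(Y_A+S_M+Y_B)>\alpha.\tag{13}$$
Suppose not. Proposition 1 with $(X,Y,Z)=(S_M+Y_B,\ Y_A,\ S_A-Y_A)$ gives $T(S_A+S_M+Y_B)\le\alpha$. A second application, with $(S_A+S_M,\ Y_B,\ S_B-Y_B)$, gives $T(A\cup M\cup B)\le\alpha$. This contradicts the maximality of whichever of $A,B$ has tail $\alpha$.

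Let $\theta>0$, and write $p_i=p^{t_i}$ with $0<t_i\le1$. By concavity of $y\mapsto y^{t_i}$,
$$Ee^{\theta(\xi_i-1)}=e^{-\theta}+(1-e^{-\theta})p^{t_i}\le\big(e^{-\theta}+(1-e^{-\theta})p\big)^{t_i}=p_i^{\varphi(\theta)}.$$
Thus $Ee^{\theta Y_A}$ and $Ee^{\theta Y_B}$ are at most $e^{-(L-\ell)\varphi(\theta)}$. Also $Ee^{\theta S_M}\le e^{d\psi(\theta)}$, since aligned points contribute factors at most 1. Markov's inequality and (13) give
$$d\,\psi(\theta)>2(L-\ell)\varphi(\theta)-L.\tag{14}$$
By Jensen's inequality, $\ell\varphi(\theta)\le(1-p)\theta$ and $\psi(\theta)\ge\bar p\theta$. Dividing (14) by $\psi(\theta)$ and taking the supremum proves (12).

*Proof of optimality.* By decreasing $\kappa'$, we may assume that $\kappa'\ell$ is rational. Take $n$ such that $d=\kappa'\ell n$ is an integer, and put $\alpha=p^n$, so that $d=\kappa'\ln(1/\alpha)$. Form a line $I$ from:

* $n$ aligned points of probability $p$;
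* then $d$ misaligned points of probability $\bar p$;
* then $n$ aligned points of probability $p$.

The variable $S_I$ splits into independent copies of one fixed block. Chernoff's theorem (1952) states that, for $s$ independent copies of a bounded variable $R$, the $s$-th root of $T(R_1+\dots+R_s)$ tends to $\inf_{\theta\ge0}Ee^{\theta R}$. Hence, as $n\to\infty$,
$$\frac{\ln T(I)}{\ln\alpha}\longrightarrow\max_{\theta\ge0}\big(2\varphi(\theta)-\kappa'\psi(\theta)\big).$$
The maximum is attained because $\psi\to\infty$, and it is less than 1 because $\kappa'>\kappa$. So $T(I)>\alpha$ for large $n$.

Each run of aligned points has tail $\alpha$, and its subsegments have tails at least $\alpha$. An extension ending in the gap has a strictly larger tail. An extension ending in the other run has tail at least $T(I)>\alpha$. Both runs are therefore maximal. ∎

*Numerical example.* Take $N=512$ and $p=\bar p=1/16$. For 1-meaningful segments, $L\ge36\ln2$. With $e^\theta=15$, (14) gives $d>12\ln2/\ln(15/8)>13$. So at least 14 misaligned points separate any two maximal 1-meaningful segments of a line.

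## 6. Counterexamples

The definitions of Section 2 make sense for any independent integer-valued scores $\xi_i$.

**Proposition 2** (limits of disjointness).

1. *For every $\alpha\in(e^{-2},1)$, there is a line with Bernoulli scores carrying two distinct overlapping maximal segments of tail $\alpha$.*
2. *If one point may have a log-concave score in $\{0,1,2\}$, the others being Bernoulli, this happens for arbitrarily small $\alpha$.*

*Proof.* Take a central block $M$ in which every observed score has its largest possible value. Put $m_j=P[S_M=-j]$, $\alpha=m_0$ and $r=m_1/m_0$.

On each side of $M$, place a misaligned point of probability $a$ and then, further out, an aligned point of probability $1-b$. Choose $a,b>0$ so small that $1-b\ge\alpha$, and such that $(1-a)b=ra(1-b)$. With $s=a(1-b)$, each side contributes $+1$ with probability $s$, $-1$ with probability $rs$, and 0 otherwise.

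Let $A$ be $M$ together with its left side, and $B$ be $M$ together with its right side. Direct expansion gives
$$T(A)=T(B)=\alpha,\qquad T(A\cup B)=\alpha+s^2\big(m_1+m_2-m_1^2/m_0\big).$$

The subsegments of $A$ that avoid its first point have tail at least $m_0$. The first point alone has tail $1-b\ge\alpha$. The other subsegments are obtained from $A$ by removing points of $M$, which cannot lower the tail. Extending $A$ by the next, misaligned, point strictly raises the tail. Hence $A$, and by symmetry $B$, is maximal as soon as
$$m_0(m_1+m_2)>m_1^2.\tag{15}$$

For the first statement, let $M$ consist of $n$ aligned points of probability $\alpha^{1/n}$. As $n\to\infty$, $m_j\to\alpha L^j/j!$, where $L=\ln(1/\alpha)\in(0,2)$. Since $L+L^2/2>L^2$, (15) holds for large $n$.

For the second, let $M$ be one point whose score has law proportional to $(1,\delta,\delta^2)$. Then $m_0m_2=m_1^2$, so (15) holds. Moreover $\alpha\to0$ as $\delta\to0$. ∎

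## 7. Conclusion

Disjointness of maximal segments with tail at most $10^{-6}$ does not require the noise to be uniform. When the probabilities lie in $[p,\bar p]$, these segments are also separated by a gap proportional to the logarithm of the inverse tail, with the optimal constant $\kappa(p,\bar p)$.

The level $10^{-6}$ has not been optimized. By Proposition 2, the best level valid for all probabilities lies between $10^{-6}$ and $e^{-2}$. We make no claim about Conjecture 1 of Desolneux et al. (2000) itself, which is a strict inequality for uniform noise and also concerns larger tails.

## A. Appendix: Proof of Lemma 3

We keep the notation of Section 4. Put $t_j=r^{-j}m_j/m_0$ for $j\ge0$. By (2), $t_j\le1$ and $j\,t_{j+1}\le v(t_j-t_{j+1})$. Summing gives $\sum_{j\ge1}(j-1)t_j\le v$. Therefore
$$\sigma^2\le\sum_{j\ge1}t_j+2\sum_{j\ge1}(j-1)t_j\le\sigma+2v.$$
Solving this inequality gives the first bound below. Combining it with $\sigma^2\ge4\sigma-4$ gives the second:
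$$2(\sigma+1)\le3+\sqrt{8v+1},\qquad\sigma+1\le3+\tfrac23(v-1).\tag{16}$$

Recall that $u\ge\max(1/2,v-1)$. Suppose that the conclusion of the lemma fails, that is,
$$r<1+(\sigma+1)/u.\tag{17}$$
We show that $\alpha>10^{-6}$.

### A.1. The Case $v\ge2$

Here $v/u\le2$, so (16) and (17) give
$$rv\le\lambda,\qquad\text{where }\lambda=v+3+\sqrt{12v}.$$
Let $h=\lfloor v\rfloor-2$, and let $\Pi_\lambda$ be a Poisson variable of mean $\lambda$. By (2), the ratio $m_j/P[\Pi_\lambda=h+1+j]$ is nonincreasing for $j\ge-h-1$. Comparing the masses of $\{j<0\}$ and $\{j\ge0\}$ and using (5), we get
$$\alpha\ge\sum_{j<0}m_j\ge P[\Pi_\lambda\le h].$$

A Poisson variable with integer mean $h$ has median $h$. The likelihood ratio of $\Pi_h$ to $\Pi_\lambda$ has second moment $e^{(\lambda-h)^2/\lambda}$ under the latter law. By the Cauchy–Schwarz inequality,
$$\tfrac14\le P[\Pi_h\le h]^2\le P[\Pi_\lambda\le h]\;e^{(\lambda-h)^2/\lambda}.$$
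Since $h>v-3$, we have $(\lambda-h)^2\le(6+\sqrt{12v})^2=12\lambda$. Hence $\alpha\ge e^{-12}/4>1.5\cdot10^{-6}$.

### A.2. The Case $1\le v<2$

By (16) and (17), $r<5/3+3/u\le23/3$. We claim that
$$\frac{rv}{v+j}\le\frac{23/2}{3/2+j}\qquad(j\ge0).$$
For $v\le3/2$, this holds because $v/(v+j)$ is nondecreasing in $v$. For $3/2\le v<2$, we have $rv\le5v/3+3v/(v-1)$. This convex function is at most $23/2$ at both ends of $[3/2,2]$, which proves the claim.

By (2) and (5),
$$\frac{1-\alpha}{m_0}\le\sum_{j\ge0}\frac{(23/2)^j}{\prod_{i=0}^{j-1}(3/2+i)}=\int_0^1e^{23(1-t^2)/2}\,dt\le e^{23/2}\sqrt{\frac\pi{46}}<26000.\tag{18}$$

On the other hand, $u/v\ge u/(u+1)\ge1/3$. If $r\ge1$, then $Q\ge1$, and (7) gives
$$\alpha\ge n_0\ge\frac{m_0u}{rv}\ge\frac{m_0}{23}.$$
If $r<1$, then $w_0\le\omega$ and $m_{-1}\ge(1-1/v)m_0$, so
$$\alpha\ge w_0m_{-1}+(1-w_0)m_0\ge m_0(1-\omega/v)\ge m_0/3.$$
In both cases, (18) gives $\alpha\ge(1-\alpha)/598000$, hence $\alpha>10^{-6}$. ∎

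## References

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507.

Darroch, J.N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35:1317–1321.

Desolneux, A. 2016. When the a contrario approach becomes generative. *Int. J. Computer Vision*, 116:46–65.

Desolneux, A. and Doré, F. 2016. An anisotropic a contrario framework for the detection of convergences in images. *J. Math. Imaging and Vision*, 56:32–56.

Desolneux, A., Moisan, L., and Morel, J.-M. 2000. Meaningful alignments. *Int. J. Computer Vision*, 40(1):7–23.

Desolneux, A., Moisan, L., and Morel, J.-M. 2003. Maximal meaningful events and applications to image analysis. *Ann. Statist.*, 31(6):1822–1851.

Efron, B. 1965. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 36:272–279.

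Hillion, E. and Johnson, O. 2016. Discrete versions of the transport equation and the Shepp–Olkin conjecture. *Ann. Probab.*, 44(1):276–306.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.
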